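# On Robust Learning of Ising Models from Optimal Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindgren, Shah, Shen, Dimakis and Klivans showed that the graph of a bounded-width Ising model can be learned from adversarially corrupted samples. We give a short proof whose only tools are Hoeffding's inequality and $e^{-t}\ge 1-t$. It reads each coupling from the optimal values of two convex programs. The same proof improves the tolerated corruption rate from quadratic to linear in the smallest edge weight, which is the best possible order.

## 1 Introduction

An Ising model is a distribution on $n$ binary spins whose pairwise interactions form a graph. *Structure learning* asks for this graph given samples. In the robust version, an adversary inspects all the samples and rewrites an $\eta$-fraction of them.

For models of width $\lambda$ and smallest absolute edge weight $\alpha$, the main theorem of Lindgren et al. [2018, Theorem 4] recovers the graph with probability $1-\delta$ when

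$$\eta<C_1\min\{\alpha^2,1\}e^{-C_2\lambda},\qquad N=O\!\left(\frac{e^{C_3\lambda}}{\alpha^4}\log\frac{n}{\delta\alpha}\right). \tag{1}$$

Here $N$ is the number of samples and $C_1,C_2,C_3$ are absolute constants. Their proof combines a regret bound for Hedge under corruption, a martingale argument, selection on a holdout set, and a lemma of Klivans and Meka [2017] that turns prediction error into parameter error.

Our proof uses none of these. For each pair of spins, we split the samples according to whether the two spins agree, and minimize an exponential loss on each part. The coupling is approximately half the log-ratio of the two minimum *values*. Locating a minimizer requires a curvature bound, but a minimum value is easier to control: one feasible point bounds it from above, and one tangent plane bounds it from below.

The whole argument is in Section 4.1. It proves (1), and for $\alpha\le1$ it improves $\alpha^2$ to $\alpha$ in the corruption rate and $\alpha^{-4}$ to $\alpha^{-2}$ in the sample size. Our algorithm differs from the Sparsitron algorithm that Lindgren et al. analyze, and we make no claim about Sparsitron itself. Their theorem states no running time. The appendix nevertheless shows that our algorithm is efficient, and that a variant keeps Sparsitron's nearly quadratic dependence on $n$.

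### 1.1 Related Work

**Ising Models** The exponential loss, and the idea of using it to cancel factors of the Gibbs weight, come from the interaction screening method of Vuffray et al. [2016]. The closest arguments to ours, and the simplest earlier ones we know, are the analyses of its $\ell_1$-constrained form by Goel et al. [2019] and Vuffray et al. [2020]; see also Jayakumar et al. [2026]. Wu et al. [2019] analyze the logistic loss. These works do not treat our adversary, although the batch analyses adapt to it because their losses are bounded.

All of them read the couplings from an approximate minimizer. For example, Vuffray et al. [2020] use four ingredients:

1. concentration of the gradient at the true parameter;
2. a quadratic lower bound on the Taylor remainder;
3. concentration of the resulting quadratic form;
4. a lower bound on that form in terms of the parameter error.

We keep the first, applied to the loss as well as its gradient, and replace the other three by a one-line normalization bound. This also removes the square root responsible for the $\alpha^{-4}$ sample size in these works.

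**Robust Estimation** Prasad et al. [2020] and Diakonikolas et al. [2021] study robust estimation of Ising models under Dobrushin's high-temperature condition. Prasad et al. also show that models of width $\lambda$ and degree $d$ at total variation distance $\eta$ have coupling rows within $O(\min\{\sqrt\eta,\eta\sqrt d\}\,e^{O(\lambda)})$ in $\ell_2$. We assume neither high temperature nor a degree bound.

**Odds Ratios** The identity $\min_t(pe^{-t}+p'e^t)=2\sqrt{pp'}$, which motivates our estimator, is familiar from boosting [Schapire and Singer, 1999]. Estimating a common odds ratio by a ratio of weighted counts goes back to Mantel and Haenszel [1959]. The fast variant in the appendix is in the spirit of doubly robust odds ratio estimation [Tchetgen Tchetgen et al., 2010]. To our knowledge, learning Ising couplings from a ratio of optimal values is new.

## 2 Problem Setup

Let $n\ge2$, let $A$ be a symmetric $n\times n$ matrix with zero diagonal, and let $\theta\in\mathbb R^n$. The Ising distribution $\mathcal D$ on $\{-1,1\}^n$ is

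$$\mathrm P(x)=\frac1Z\exp\Big(\sum_{i<j}A_{ij}x_ix_j+\sum_i\theta_ix_i\Big).$$

Its graph has an edge $ij$ whenever $A_{ij}\ne0$. We absorb the fields by appending a constant coordinate $x_0=1$ and writing $A_{i0}=\theta_i$ and $A_i=(A_{i0},\dots,A_{in})$. The learner knows $\alpha,\lambda>0$ for which the following hold.

**A1:** Every edge $ij$ has $|A_{ij}|\ge\alpha$.

**A2:** Every vertex $i$ has $\|A_i\|_1\le\lambda$.

**Definition** ($\eta$-contaminated samples)**.** The samples are independent draws from $(1-\eta)\mathcal D+\eta\mathcal Q$, where $\mathcal Q$ is any distribution on $\{-1,1\}^n$.

**Definition** ($\eta$-corrupted samples)**.** An adversary sees $N$ independent draws from $\mathcal D$ and replaces at most $\eta N$ of them by points of $\{-1,1\}^n$ of its choice.

We write $\mathrm E$ for expectation under $\mathcal D$, and $\hat{\mathrm E}$ for the average over the $N$ samples that the learner receives.

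## 3 Inachievability Results

We recall the known lower bound for comparison only. No proof below uses it.

**Theorem 1** (Lindgren et al. [2018, Theorem 2])**.** *Let $0<\alpha\le\lambda/2$ and $\eta>\min\{\alpha,1\}e^{-2(\lambda-\alpha)}$. There are two Ising models on different graphs, both satisfying A1 and A2, that cannot be distinguished from any number of $\eta$-contaminated samples.*

This bound is linear in $\alpha$, whereas (1) is quadratic. Corollary 3 below shows that linear is the correct order. We do not determine the best constant in the exponent.

## 4 Achievable Results

**Theorem 2.** *Assume A2. Let $0<\varepsilon\le1$, $0<\delta<1$ and $\tau=\varepsilon e^{-2\lambda}/(8+16\lambda)$. Suppose we receive $N$ $\eta$-corrupted samples, where*

$$\eta\le\tfrac14e^{-2\lambda}\tau,\qquad N\ge 8e^{4\lambda}\tau^{-2}\ln(2n^3/\delta). \tag{2}$$

*Then, with probability at least $1-\delta$, Algorithm 1 returns estimates with $|\hat A_{ij}-A_{ij}|\le\varepsilon$ for all $1\le i<j\le n$.*

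**Corollary 3.** *Assume A1 and A2. The graph can be recovered from $N$ $\eta$-corrupted samples with probability at least $1-\delta$ whenever*

$$\eta\le\frac{\min\{\alpha,1\}\,e^{-6\lambda}}{96},\qquad N\ge\frac{4608\,e^{12\lambda}}{\min\{\alpha^2,1\}}\ln\frac{2n^3}{\delta}.$$

*In particular, the guarantee (1) holds.*[^1]

*Proof.* Take $\varepsilon=\min\{\alpha,1\}/3$ and keep the pairs with $|\hat A_{ij}|>\alpha/2$. Condition (2) holds because $1+2\lambda\le e^{2\lambda}$ gives $\tau\ge\varepsilon e^{-4\lambda}/8$. □

[^1]: For $\alpha\le1$ the comparison with (1) is immediate. If $\alpha>\lambda$, the graph is empty. For $1<\alpha\le\lambda$, the factors $\alpha^4\le e^{4\lambda}$ and $1+\ln\alpha\le e^\lambda$ are absorbed in $e^{C_3\lambda}$, with the logarithm in (1) read as at least $1$.

---

**Algorithm 1** Ratio of optimal values

For each pair $1\le i<j\le n$, write $z=(x_k)_{k\in\{0,\dots,n\}\setminus\{i,j\}}$.

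1. For each sign $s=\pm1$, define the convex function
$$L_s(w)=\hat{\mathrm E}\big[\mathbf 1\{x_ix_j=s\}\,e^{-x_i\,w\cdot z}\big].$$
2. Compute a number $V_s$ within $\tau$ of $\min_{\|w\|_1\le2\lambda}L_s(w)$.
3. Return $\hat A_{ij}=\frac12\ln(V_+/V_-)$, or $0$ if either value is not positive.

---

For intuition, let $p_{\pm\pm}$ be the four probabilities of $(x_i,x_j)$ given $z$. At the population level, the two minima are $2\mathrm E\sqrt{p_{++}p_{--}}$ and $2\mathrm E\sqrt{p_{+-}p_{-+}}$. The two square roots have ratio $e^{2A_{ij}}$ for every $z$.

### 4.1 Robustness of the Optimal Values

*Proof of Theorem 2.* Fix a pair $i<j$, and put $w_s=(A_{ik}+sA_{jk})_{k\ne i,j}$, indexed like $z$. By A2, $\|w_s\|_1\le2\lambda-2|A_{ij}|$. Define

$$f_s(x)=\mathbf 1\{x_ix_j=s\}\,e^{-x_i\,w_s\cdot z}\in[0,e^{2\lambda}].$$

**Step 1: exact means.** When $x_j=sx_i$, we have

$$\mathrm P(x)=q(z)\,e^{sA_{ij}+x_i\,w_s\cdot z}, \tag{3}$$

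where $q(z)$ collects $1/Z$ and the factors involving neither $x_i$ nor $x_j$. On this event $\mathrm P(x)f_s(x)=q(z)e^{sA_{ij}}$, which does not depend on $x_i$. Summing over $x_i=\pm1$ and $z$ gives, with $c=2\sum_zq(z)$,

$$m_s:=\mathrm E f_s=c\,e^{sA_{ij}},\qquad \mathrm E[f_s\,x_iz]=0.$$

Thus $A_{ij}=\frac12\ln(m_+/m_-)$. Summing (3) over $s$, $x_i$ and $z$ also gives $1\le2c\,e^{2\lambda-|A_{ij}|}$, so $m_s\ge\frac12e^{-2\lambda}$.

**Step 2: observed means.** Over all pairs and signs there are $n^2(n-1)$ functions $f_s$ and $f_sx_iz_k$. Each is fixed by the model and bounded in absolute value by $e^{2\lambda}$. By the inequality of Hoeffding [1963], its average over the clean draws misses its mean by more than $\tau/2$ with probability at most

$$2\exp(-N\tau^2e^{-4\lambda}/8)\le\delta/n^3.$$

Any replacement of $\eta N$ draws moves each average by at most $2\eta e^{2\lambda}\le\tau/2$. So with probability at least $1-\delta$, whatever the adversary does, all pairs and signs satisfy

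$$|\hat{\mathrm E}f_s-m_s|\le\tau,\qquad\|\hat{\mathrm E}[f_s\,x_iz]\|_\infty\le\tau. \tag{4}$$

**Step 3: the minimum.** Assume (4). The point $w_s$ is feasible, and $L_s(w_s)=\hat{\mathrm E}f_s\le m_s+\tau$. For every feasible $w$ we have $\|w-w_s\|_1\le4\lambda$, so $e^{-t}\ge1-t$ gives

$$L_s(w)=\hat{\mathrm E}\big[f_s\,e^{-x_i(w-w_s)\cdot z}\big]\ \ge\ \hat{\mathrm E}f_s-(w-w_s)\cdot\hat{\mathrm E}[f_s\,x_iz]\ \ge\ m_s-(1+4\lambda)\tau.$$

Allowing for the error $\tau$ in computing the minimum,

$$|V_s-m_s|\le(2+4\lambda)\tau=\tfrac14\varepsilon e^{-2\lambda}\le\tfrac12\varepsilon\,m_s.$$

Since $|\ln(1+t)|\le2|t|$ for $|t|\le\frac12$, we get $|\ln(V_s/m_s)|\le\varepsilon$ for both signs. Hence $|\hat A_{ij}-A_{ij}|\le\varepsilon$. □

The proof also covers $\eta$-contaminated samples. In Step 2, apply Hoeffding's inequality to the mixture, whose means differ from those under $\mathcal D$ by at most $2\eta e^{2\lambda}$.

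### 4.2 Running Time

We count arithmetic operations, exponentials and logarithms at unit cost.

**Proposition 4.** *There is an absolute constant $C$ such that the following hold.*

*(a) Algorithm 1 can be run in time $O(e^{C\lambda}n^3N/\varepsilon)$.*

*(b) If $\tau$ is instead set to $\varepsilon e^{-C\lambda}/C$ in (2), the accuracy and success probability of Theorem 2 can be achieved in time $O(e^{2C\lambda}n^2N/\varepsilon)$.*

The proof is in Section 5 of the Appendix. Theorem 2 and Corollary 3 do not depend on it.

# Appendix

## 5 Proof of Proposition 4

We use the method of Frank and Wolfe [1956] and include its standard analysis (see Jaggi [2013]).

**Lemma 5.** *Let $F(w)=\frac1N\sum_te^{-w\cdot a^t}$, where the sum has at most $N$ terms and $a^t\in\{-1,1\}^d$. A point minimizing $F$ over $\|w\|_1\le r$ to within $\tau$ can be found in time $O(dN(1+r^2e^r/\tau))$.*

*Proof.* Start at $w^0=0$. At step $k$, let $v^k$ minimize $\nabla F(w^k)\cdot v$ over the $2d$ vertices of the ball. Set $w^{k+1}=w^k+\gamma_k(v^k-w^k)$ with $\gamma_k=2/(k+2)$. Each step costs $O(dN)$.

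Let $h_k$ be the excess of $F(w^k)$ over the minimum. Convexity gives $\nabla F(w^k)\cdot(v^k-w^k)\le-h_k$. The second derivative of $\gamma\mapsto F(w^k+\gamma(v^k-w^k))$ on $[0,1]$ is at most $K=4r^2e^r$. Hence

$$h_{k+1}\le(1-\gamma_k)h_k+\tfrac12K\gamma_k^2,$$

and induction gives $h_k\le2K/(k+2)$ for $k\ge1$. □

*Proof of Proposition 4.* Part (a) follows by applying Lemma 5 to each pair and sign.

For part (b), we solve one program per vertex and reuse the solutions for all pairs.

---

**Algorithm 2** Quadratic-time variant

1. For each vertex $i$, find $B_i$ minimizing the interaction screening loss $G_i(w)=\hat{\mathrm E}\,e^{-x_i\,w\cdot x}$ to within $\tau$, subject to $\|w\|_1\le\lambda$ and the $i$-th coordinate of $w$ being zero.
2. For each pair and sign, put $\tilde w_s=(B_{ik}+sB_{jk})_{k\ne i,j}$ and $V_s=L_s(\tilde w_s)$.
3. Return $\hat A_{ij}$ as in Algorithm 1.

---

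By Lemma 5, the first step costs $O(n^2N(1+\lambda^2e^\lambda/\tau))$. After storing $B_i\cdot x$ for every vertex and sample, we can evaluate each $V_s$ in time $O(N)$. This gives the stated running time.

For correctness, write $a\lesssim b$ when $a\le C'e^{C'\lambda}b$ for an absolute constant $C'$ that does not depend on the choice of $\tau\le1$.

Let $g_j=e^{-x_jA_j\cdot x}\in[e^{-\lambda},e^\lambda]$. Since $\mathrm P(x)g_j(x)$ does not depend on $x_j$, we have $\mathrm E[g_jx_jx_k]=0$ for $k\in\{0,\dots,n\}\setminus\{j\}$. Add these $n^2$ functions to the union bound in Step 2 of Section 4.1, for a total of $n^3$. With probability at least $1-\delta$, both (4) and all the bounds $|\hat{\mathrm E}[g_jx_jx_k]|\le\tau$ hold. Assume this event.

Put $\Delta_i=B_i-A_i$ and $u_i=\Delta_i\cdot x$. As $\|\Delta_i\|_1\le2\lambda$, all vertices $i,j$ satisfy

$$\big|\hat{\mathrm E}[g_jx_ju_i]-\Delta_{ij}\,\hat{\mathrm E}g_j\big|\le2\lambda\tau. \tag{5}$$

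First take $j=i$, where $\Delta_{ii}=0$. Taylor's theorem gives

$$\tau\ge G_i(B_i)-G_i(A_i)\ge-\hat{\mathrm E}[g_ix_iu_i]+\tfrac12e^{-\lambda}\hat{\mathrm E}u_i^2\ge-2\lambda\tau+\tfrac12e^{-\lambda}\hat{\mathrm E}u_i^2,$$

so $\hat{\mathrm E}u_i^2\lesssim\tau$. For $j\ne i$, (5) and Cauchy–Schwarz give

$$e^{-\lambda}|\Delta_{ij}|\le e^\lambda(\hat{\mathrm E}u_i^2)^{1/2}+2\lambda\tau,$$

so $\Delta_{ij}^2\lesssim\tau$. Therefore

$$v:=(\tilde w_s-w_s)\cdot z=(u_i-\Delta_{ij}x_j)+s(u_j-\Delta_{ji}x_i)$$

satisfies $\hat{\mathrm E}v^2\lesssim\tau$. Both $\tilde w_s$ and $w_s$ have $\ell_1$ norm at most $2\lambda$. Expanding $L_s$ about $w_s$ and using (4),

$$|V_s-m_s|\le|\hat{\mathrm E}f_s-m_s|+|\hat{\mathrm E}[f_sx_iv]|+\tfrac12e^{2\lambda}\hat{\mathrm E}v^2\le(1+4\lambda)\tau+\tfrac12e^{2\lambda}\hat{\mathrm E}v^2\lesssim\tau.$$

For $\tau=\varepsilon e^{-C\lambda}/C$ with $C$ large enough, this error is at most $\frac14\varepsilon e^{-2\lambda}\le\frac12\varepsilon m_s$. As at the end of Section 4.1, it follows that $|\hat A_{ij}-A_{ij}|\le\varepsilon$. □
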